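# Two Contagions or Linearly Many: A Sharp Threshold for Identifying and Tracking Gaussian SEM Topologies without Reciprocal Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic structural equation model (SEM) describes contagions with fixed exogenous inputs spreading over an unknown directed network of $N$ nodes. This paper determines how many contagions are needed when the noise is Gaussian, independent across nodes, and of unknown variances. The networks have no reciprocal edges, but they may be dense and contain longer cycles. Let $\rho<1$ bound the spectral norm of the noise-standardized adjacency matrix. If $\rho\le1/\sqrt2$, two contagions, one with a random input, identify each network within this class with probability one, and one contagion does not. If $\rho>1/\sqrt2$, the number needed is of order $N$. For fixed $\rho<1/\sqrt2$, allowing $R\ge1$ reciprocal neighbors per node makes it of order $R$. The same threshold governs tracking. Strictly below it, two contagions track any bounded path of networks without reciprocal edges, chosen independently of the input and the noise, with expected cumulative error $O(T^{2/3}(1+V)^{1/3}\log T)$ over $T$ frames, where $V$ bounds the path length. The tracker uses exhaustive search, and its constant can be exponential in $N^2$.

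## I. Introduction

Directed dependencies in social and biological networks must often be inferred from a few observed processes. Since these processes are scarce, it is important to know how many of them determine the network.

SEMs with exogenous inputs are a standard tool for this task. Their noise-free responses determine the topology if there are $N$ linearly independent contagions [4]. For generic weights and in-degree at most $s$, suitable sets of $2s+1$ contagions suffice [3], [4]. Noise supplies further information through the covariance of the observations, but cycles make this information hard to use. The covariance parametrization of a cyclic graph is never globally injective [5]. It is generically finite-to-one if there are no reciprocal edges [6], although this gives no guarantee for a prescribed network and does not orient the edges. Other methods for cyclic models need interventions that cut edges [7], changes in the input covariance [8], or non-Gaussian noise [9].

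For time-varying networks, online algorithms were proposed in [2], and a dynamic regret bound was derived in [1]. That bound assumes strong convexity and compares the iterates with minimizers of a least-squares cost. It leaves open whether the true topology can be tracked when there are fewer contagions than nodes, as in the Gaussian experiments of [1].

This paper shows that sparsity is not needed for a positive answer. Among Gaussian SEMs with independent noise and no reciprocal edges, two contagions suffice up to coupling strength $1/\sqrt2$, with no genericity or faithfulness condition on the weights. Beyond that value, linearly many are necessary. The main step, which strengthens the generic result of [6] for independent noise, is that the covariance parametrization of every graph without reciprocal edges is injective up to this strength.

Sec. II presents the model and the algorithm, and Sec. III contains the theorems and their proofs. Sec. IV gives an example, and Sec. V concludes.

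## II. Model and Problem Formulation

Consider $N\ge3$ nodes and $C$ contagions. As in [1], [2], the observations in frame $t$ satisfy
$$Y^t=A^tY^t+B^tX+E^t,\tag{1}$$
where $X\in\mathbb R^{N\times C}$ is known and constant in time, $A^t$ has zero diagonal, and $B^t$ is diagonal and invertible. The columns of $E^t$ are $\mathcal N(0,D^t)$, with $D^t$ diagonal and positive definite. They are independent across contagions and frames, and independent of $X$. The parameter $\theta=(A,B,D)$ is unknown. Throughout, $\|\cdot\|$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $\|\cdot\|_2$ is the spectral norm.

Define
$$\tilde A\triangleq D^{-1/2}AD^{1/2},\qquad W\triangleq D^{-1/2}(I-A)=(I-\tilde A)D^{-1/2}.$$
The *coupling strength* $\|\tilde A\|_2$ does not depend on the units used at each node. It equals $\|A\|_2$ when the variances are equal. The matrix $W$ determines $(A,D)$, because its diagonal is $D^{-1/2}$. The law of a frame is specified by its mean and by the precision matrix of each column:
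$$M\triangleq(I-A)^{-1}BX,\qquad\Theta\triangleq W^\top W.\tag{2}$$

Nodes $i$ and $j$ are *reciprocal neighbors* if $a_{ij}a_{ji}\ne0$. A directed graph without such pairs is *oriented*. For $0<\rho<1$, let $\mathcal S(\rho,R)$ contain all $\theta$ with $\|\tilde A\|_2\le\rho$ and at most $R$ reciprocal neighbors per node.

The input $X$ *identifies* $\theta$ if no other member of the class has the same $(M,\Theta)$. Let $C^\star(\rho,R)$ be the least $C$ for which some distribution of $X$ identifies each $\theta\in\mathcal S(\rho,R)$ with probability one. The choice $X=I$ shows that $C^\star\le N$, since then $M^{-1}=B^{-1}(I-A)$.

The problem is to find $C^\star$, and to produce causal estimates $(A[t],B[t])$ with a small cumulative error
$$\mathcal E[T]\triangleq\sum_{t=1}^T\left(\|A[t]-A^t\|+\|B[t]-B^t\|\right).$$

### A. Online moment-matching algorithm

The proposed design has two contagions:
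$$X=[\mathbf 1\ \ \xi],\qquad\xi\text{ uniform on }[-1,1]^N,\text{ drawn once}.\tag{3}$$
The first calibrates $B$, and the second selects the topology. For this design, the expectation of $(Y,YY^\top)$ is $\Phi(\theta)\triangleq(M,\ MM^\top+2\Theta^{-1})$. The norm of a tuple is the sum of the norms of its components.

**Algorithm 1.** Tracking from two contagions

**Input:** $\mu\in(0,1]$, a compact parameter set $\mathcal K$, and $X$ from (3).
**Initialization:** $\bar\Phi^0=0$.
**For** $t=1,\dots,T$:

1. Receive $Y^t$ and set $\bar\Phi^t=(1-\mu)\bar\Phi^{t-1}+\mu\,(Y^t,\ Y^tY^{t\top})$.
2. Output $\theta[t]\in\arg\min_{\theta\in\mathcal K}\|\Phi(\theta)-\bar\Phi^t\|$.

Step 2 is a global search. The algorithm serves to establish what is statistically possible, and no polynomial running time is claimed.

## III. Identifiability and Tracking Analysis

### A. The threshold

**Theorem 1.**

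(a) If $\rho\le1/\sqrt2$, then $C^\star(\rho,0)=2$, and design (3) attains this value.

(b) If $\rho>1/\sqrt2$, then $\frac14\lfloor N/12\rfloor\le C^\star(\rho,0)\le N$. Moreover, a single network with $B=D=I$ is identified by no $X$ with $4C<\lfloor N/12\rfloor$.

Two lemmas are needed. The first shows that the covariance fixes the weights once the edge directions are given. Its starting point is the inequality $\|H+H^\top\|\ge\sqrt2\|H\|$, familiar for triangular $H$ from Cholesky perturbation theory [10].

**Lemma 1.** Let $\rho\le1/\sqrt2$, and let $\theta,\theta'\in\mathcal S(\rho,0)$ be supported on a common oriented graph. If $\Theta=\Theta'$, then $W=W'$. More generally, if $\Theta_{jj}/\Theta'_{jj}\in[2/3,3/2]$ for all $j$, then
$$(1-\sqrt2\rho)\,\|(W-W')\Lambda^{-1}\|\le\sqrt2\,\|\Lambda^{-1}(\Theta-\Theta')\Lambda^{-1}\|,\tag{4}$$
where $\Lambda\triangleq D^{-1/2}+D'^{-1/2}$.

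*Proof.* Put $A_\pm=(\tilde A\pm\tilde A')/2$ and $\Gamma=(D^{-1/2}-D'^{-1/2})\Lambda^{-1}$. Since $d_{jj}\Theta_{jj}=1+\|\tilde Ae_j\|^2\in[1,3/2]$, the ratio $(d_{jj}/d'_{jj})^{1/2}$ lies in $[2/3,3/2]$. Hence $\|\Gamma\|_2\le1/5$. Direct substitution gives
$$(W+W')\Lambda^{-1}=I-A_+-A_-\Gamma,$$
$$H\triangleq(W-W')\Lambda^{-1}=\Gamma-\tfrac12\tilde A(I+\Gamma)+\tfrac12\tilde A'(I-\Gamma).$$
Let $S=H+H^\top$ and $\Xi=2\Lambda^{-1}(\Theta-\Theta')\Lambda^{-1}$. The matrix $\Xi$ is the sum of $(I-A_+-A_-\Gamma)^\top H$ and its transpose, so
$$\langle\Xi,S\rangle=\|S\|^2-2\langle A_+^\top H,S\rangle-2\langle A_-^\top H,\Gamma S\rangle.\tag{5}$$

Three estimates control (5). First, the parallelogram law gives
$$\|A_+^\top H\|^2+\|A_-^\top H\|^2\le\rho^2\|H\|^2.\tag{6}$$
Second, $H$ has diagonal $\Gamma$, and $h_{ij}h_{ji}=0$ for $i\ne j$. Therefore
$$2\|H\|^2=\|S\|^2-2\|\Gamma\|^2.$$
Third, the off-diagonal part of $H$ has spectral norm at most $6\rho/5$, and its $i$-th row and $i$-th column have disjoint supports. Each row of $S$ thus has squared norm at most $4/25+2(6\rho/5)^2<2$. This gives $\|\Gamma S\|^2\le2\|\Gamma\|^2$.

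Applying the Cauchy–Schwarz inequality to the last two terms of (5) together yields
$$\langle\Xi,S\rangle\ge\|S\|^2-2\rho\|H\|\sqrt{\|S\|^2+2\|\Gamma\|^2}
=\|S\|^2-\sqrt2\rho\sqrt{\|S\|^4-4\|\Gamma\|^4}.\tag{7}$$
Thus $\|\Xi\|\ge(1-\sqrt2\rho)\|S\|\ge\sqrt2(1-\sqrt2\rho)\|H\|$, which is (4).

Now let $\Theta=\Theta'$, allowing $\rho=1/\sqrt2$. Then (7) forces $\Gamma=0$, so $H=-A_-$ and $\|S\|=\sqrt2\|H\|$. If $H\ne0$, then $A_-^\top H\neq0$, and (6) gives $\|A_+^\top H\|<\|H\|/\sqrt2=\|S\|/2$. The right side of (5) is then positive, which contradicts $\Xi=0$. ∎

**Lemma 2.** Fix $(A,B)$ and a countable set of candidate adjacency matrices $A'$. Under design (3), with probability one, no pair $(A',B')\ne(A,B)$ with $A'$ a candidate and $B'$ diagonal has the same mean as $(A,B)$.

*Proof.* Define
$$J(A')\triangleq(I-A')(I-A)^{-1}B,\qquad L(A')\triangleq J(A')-\operatorname{diag}(J(A')\mathbf 1).\tag{8}$$
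The means agree exactly when $J(A')X=B'X$. The first column forces $B'=\operatorname{diag}(J(A')\mathbf 1)$, and the second then requires $L(A')\xi=0$. This has probability zero unless $L(A')=0$. In that case $I-A'=B'B^{-1}(I-A)$, and comparing diagonals gives $B'=B$ and $A'=A$. A countable union of null events is null. ∎

*Proof of Theorem 1.*

*Two contagions suffice in (a).* Fix $\theta$. By Lemma 1, each oriented graph supports at most one admissible pair $(A',D')$ with precision $\Theta$. These finitely many pairs do not depend on $X$. Lemma 2 determines $(A,B)$, and $\Theta$ then determines $D$.

*One contagion does not suffice.* Let $x$ be its input. Among the first three nodes there are two, $i$ and $j$, whose inputs are both zero or both nonzero. Isolate all other nodes, and on these two use
$$W=\begin{bmatrix}1&0\\-\rho&\sqrt{1+\rho^2}\end{bmatrix},\qquad W'=\begin{bmatrix}\sqrt{1+\rho^2}&-\rho\\0&1\end{bmatrix}.$$
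Both have strength $\rho$ and the same precision, but their edges point in opposite directions. The means agree if
$$W'W^{-1}D^{-1/2}Bx=D'^{-1/2}B'x.$$
This holds trivially if $x_i=x_j=0$. Otherwise an invertible $B'$ exists unless an entry on the left vanishes, which excludes at most two values of $b_{ii}/b_{jj}$. Consider nine fixed networks, given by the three pairs of nodes and the ratios $1,2,3$. Every $x$ fails to identify at least one of them, so no distribution of $x$ succeeds almost surely for all nine.

*Proof of (b).* Let $m=\lfloor N/12\rfloor$ and $\varepsilon=\rho-1/\sqrt2$. Use $12m$ nodes and isolate the rest. Let $P$ be the $4\times4$ signed shift with $Pe_g=e_{g+1}$ for $g\le3$ and $Pe_4=-e_1$. Let $\Pi$ be a $3\times3$ cyclic permutation matrix, and let $\Pi_0=\frac13\mathbf 1\mathbf 1^\top$. For a symmetric orthogonal $m\times m$ matrix $S$, define
$$A(S)=A_0+\varepsilon\,P\otimes\Pi_0\otimes S,\qquad A_0=\tfrac12(I+P^2)\otimes\Pi\otimes I_m,\tag{9}$$
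and take $B=D=I$.

Since $P^2$ is orthogonal and skew-symmetric, $\|A_0\|_2=1/\sqrt2$ and $\|A(S)\|_2\le\rho$. The edges of $A_0$ join nodes whose first indices have equal parity, and they are oriented because $\Pi$ is. The other edges join opposite parities, and they are oriented because $P$ is. The diagonal is zero. All the networks (9) therefore belong to $\mathcal S(\rho,0)$, and they even lie on one oriented graph.

Using $\Pi^\top\Pi_0=\Pi_0$ gives
$$(I-A_0)^\top(P\otimes\Pi_0\otimes S)=\tfrac12(P-P^\top)\otimes\Pi_0\otimes S,$$
which is skew-symmetric. The cross terms in $\Theta$ cancel, and $S^2=I$ yields
$$\Theta=(I-A_0)^\top(I-A_0)+\varepsilon^2I_4\otimes\Pi_0\otimes I_m,$$
$$\Theta M=(I-A_0)^\top X-\varepsilon(P^\top\otimes\Pi_0\otimes S)X.$$
Hence the law of the data depends on $S$ only through its restriction to
$$\mathcal V\triangleq\operatorname{span}\{(e_g^\top\otimes\mathbf 1^\top\otimes I_m)Xe_c:\ g\le4,\ c\le C\}.\tag{10}$$
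If $4C<m$, there is a unit vector $v\perp\mathcal V$. Then $A(I)$ and $A(I-2vv^\top)$ are different networks with the same law. ∎

### B. Reciprocal edges

With reciprocal edges, a continuum of networks may share one covariance. Below the threshold, its size is controlled by $R$, regardless of the other degrees.

**Theorem 2.** If $\rho<1/\sqrt2$ and $1\le R\le N-1$, then
$$R\le C^\star(\rho,R)\le1+\frac{98(R+1)}{1-2\rho^2}.$$
Any distribution of $X$ with a density and with $C>98(R+1)/(1-2\rho^2)$ identifies each member of $\mathcal S(\rho,R)$ almost surely.

*Proof.* For the lower bound, let $C\le R-1$ and $\theta=(0,I,I)$. The kernel of $X^\top$ contains a plane supported on the first $R+1$ nodes. Let $Q\ne I$ be a small rotation in this plane, and define $\theta'$ by $W'=Q$ and $B'=D'^{1/2}$. Then $\theta'\in\mathcal S(\rho,R)$, $\Theta'=I$, and $M'=Q^\top X=X$. Thus $\theta$ is not identified.

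For the upper bound, fix $\theta$, and put $\eta=1-2\rho^2$ and $F=B^{-1}(I-A)$. A competitor $\theta'\ne\theta$ with the same law satisfies $(F'-F)M=0$. It also has $F'\neq F$, since $(F,\Theta)$ determines $\theta$.

Fix $r\ge1$ and a graph $G$ with at most $R$ reciprocal neighbors per node. Consider the admissible $\theta'$ supported on $G$ with $\Theta'=\Theta$ and $\operatorname{rank}(F'-F)=r$. This set does not depend on $X$. It is semialgebraic, and hence a finite union of smooth submanifolds [12]. It suffices to show that each of them has dimension
$$\ell\le98(R+1)r/\eta.\tag{11}$$
Indeed, the pairs $(\theta',M)$ with $(F'-F)M=0$ then form a manifold of dimension $\ell+(N-r)C<NC$. Its projection onto $M$ is a null set. Since $M=F^{-1}X$ has a density and there are finitely many choices of $(G,r)$, the theorem follows.

*Step 1: tangent vectors have mass on reciprocal or diagonal positions.* Take a tangent vector at $\theta'$, and denote derivatives along it by dots. Write $W'=\Omega F'$ with $\Omega=D'^{-1/2}B'$, and set
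$$U=I-\tilde A',\quad H=\dot W'D'^{1/2},\quad Z=\Omega\dot F'D'^{1/2},\quad\Delta=\dot\Omega\,\Omega^{-1}.$$
Then $H=Z+\Delta U$. Since $\Theta'$ is constant, $U^\top H+H^\top U=0$. This gives $\|H+H^\top\|\le2\rho\|H\|$, or equivalently
$$\operatorname{tr}(H^2)\le-\eta\|H\|^2.\tag{12}$$

Let $\mathcal R$ consist of the diagonal positions and the reciprocal positions of $G$. Let $z$ be the norm of $Z$ restricted to $\mathcal R$, and let $d=\|\Delta\|$. For two matrices supported on $G$ and the diagonal, the trace of their product involves only entries in $\mathcal R$. Also,
$$\|\Delta U\|^2\le\tfrac32d^2,\qquad\operatorname{tr}((\Delta U)^2)=d^2+\operatorname{tr}((\Delta\tilde A')^2)\ge\tfrac12d^2.$$
It follows that
$$\operatorname{tr}(H^2)\ge-z^2-\sqrt6\,zd+d^2/2\ge-7z^2+d^2/4.$$
Together with (12), this gives $\eta\|H\|^2+d^2/4\le7z^2$. In particular, $Z=0$ forces $H=\Delta=0$, so the linear map from tangent vectors to $Z$ is injective. By the Cauchy–Schwarz inequality,
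$$\|Z\|^2\le\left(\|H\|+\sqrt{3/2}\,d\right)^2\le7(\eta^{-1}+6)z^2\le49z^2/\eta.\tag{13}$$

*Step 2: the rank constraint limits that mass.* This step compares sparse and low-rank tangent spaces, in the spirit of [11]. The rank of $F'-F$ is constant, so $Z$ lies in the tangent space $\mathcal T$ of the rank-$r$ matrices at $\Omega(F'-F)D'^{1/2}$. Let $p_i$ and $q_j$ be the diagonal entries of the orthogonal projectors onto the column and row spaces of this matrix. Each family sums to $r$. The projection of $e_ie_j^\top$ onto $\mathcal T$ has squared norm $1-(1-p_i)(1-q_j)\le p_i+q_j$.

Sum (13) over an orthonormal basis of the $\ell$-dimensional space of matrices $Z$. Bessel's inequality gives
$$\frac{\eta\ell}{49}\le\sum_{(i,j)\in\mathcal R}(p_i+q_j)\le2(R+1)r,$$
which is (11). ∎

### C. Tracking the true topology

The upper bound on the tracking error uses the following assumptions.

**A1.** *Bounded class:* $\mathcal K$ consists of the $\theta\in\mathcal S(\rho,0)$ with $|b_{ii}|,d_{ii}\in[1/\beta,\beta]$ that are supported on one of $n$ given oriented graphs. Without prior knowledge of the graph, one takes all $n=2^{N(N-1)/2}$ tournaments.

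**A2.** *Oblivious path:* The sequence $\theta^t\in\mathcal K$ is fixed before $X$ and the noise are drawn. Its graph may change with $t$.

**A3.** *Bounded variation:* $\sum_{t=2}^T\|\theta^t-\theta^{t-1}\|\le V$, where $V\le T-1$ is known.

Below, $K$ denotes constants that depend only on $(\rho,\beta)$, and $\kappa\ge1$ denotes quantities of the form $KN^c$ with $c$ absolute. Their values may change between occurrences.

**Theorem 3.**

(a) Let $\rho<1/\sqrt2$ and assume A1–A3. With $\mu=((1+V)/T)^{2/3}$, Algorithm 1 satisfies, for every integer $1\le k\le N$,
$$\mathbb E\,\mathcal E[T]\le K\sqrt{k-1}\;T+\kappa\,n^{1/k}\,T^{2/3}(1+V)^{1/3}\log(eT).\tag{14}$$
In particular, the term linear in $T$ vanishes for $k=1$.

(b) Let $\rho>1/\sqrt2$ and $q\triangleq\lfloor N/24\rfloor-4C>0$. For every distribution of $X$ and every algorithm, there is a constant path in $\mathcal S(\rho,0)$, with $B=D=I$ and fixed before $X$ is drawn, such that
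$$\mathbb E\,\mathcal E[T]\ge2(\rho-1/\sqrt2)\sqrt{2q}\;T.$$

*Proof of (a).*

*Step 1: moment error.* On $\mathcal K$, $\|(I-A)^{-1}\|_2\le K$. The resolvent identity shows that $\Phi$ is $\kappa$-Lipschitz, and the statistic $(Y,YY^\top)$ has variance at most $\kappa$. With $\gamma=1-\mu$, the bias of $\bar\Phi^t$ given $X$ is
$$-\gamma^t\Phi(\theta^1)-\sum_{\tau=2}^t\gamma^{t-\tau+1}\big(\Phi(\theta^\tau)-\Phi(\theta^{\tau-1})\big),$$
and its variance is at most $\kappa\mu$. The error $\delta_t\triangleq\|\Phi(\theta[t])-\Phi(\theta^t)\|$ is at most $2\|\bar\Phi^t-\Phi(\theta^t)\|$. Therefore $\mathbb E[\delta_t\mid X]\le\kappa\epsilon_t$, where
$$\epsilon_t\triangleq\sqrt\mu+\gamma^t+\sum_{\tau=2}^t\gamma^{t-\tau+1}\|\theta^\tau-\theta^{\tau-1}\|,\qquad\sum_t\epsilon_t\le T\sqrt\mu+\frac{1+V}\mu.\tag{15}$$

*Step 2: a finite list independent of $X$.* Fix $t$ and write $\theta=\theta^t$. For each of the $n$ graphs $G$, let $\theta_G$ minimize $\|\Theta_G-\Theta\|$ over the members of $\mathcal K$ supported on $G$. Put $L_G=L(A_G)$, with $L$ as in (8). Let the rows of $Q_G$ be $k$ leading orthonormal right singular vectors of $L_G$. None of these objects depends on $\xi$. Define $\lambda=\min_G\|Q_G\xi\|\le\sqrt N$.

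By the Cauchy–Binet formula, $Q_G$ has a $k\times k$ minor of modulus at least $N^{-k/2}$. Conditioning on the other coordinates of $\xi$ shows that $Q_G\xi$ has density at most $(\sqrt N/2)^k$. Hence
$$\mathbb P(\lambda\le x)\le\min\{1,\ n(x\sqrt N)^k\}\le n^{1/k}\sqrt N\,x.\tag{16}$$

*Step 3: from moments to parameters.* Write $\hat\theta=\theta[t]$ and $\delta=\delta_t$, and let $G$ support $\hat\theta$. The definition of $\Phi$ gives $\|\hat\Theta-\Theta\|\le\kappa\delta$. The choice of $\theta_G$ then gives $\|\hat\Theta-\Theta_G\|\le\kappa\delta$. By (4),
$$\|\hat A-A_G\|\le\kappa\delta.$$
If the diagonal condition of Lemma 1 fails, then $\delta\ge1/\kappa$, and this bound holds because $\mathcal K$ has diameter at most $\kappa$.

Put $Z=J(\hat A)-\hat B$. Since $ZX=(I-\hat A)(M-\hat M)$, both $\|Z\mathbf 1\|$ and $\|Z\xi\|$ are at most $\kappa\delta$. Moreover, $L(\hat A)=Z-\operatorname{diag}(Z\mathbf 1)$, and $L$ is $\kappa$-Lipschitz. Thus $\|L_G-Z\|\le\kappa\delta$. Writing $s_k$ for the $k$-th largest singular value,
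$$\lambda\,s_k(L_G)\le\|L_G\xi\|\le\kappa\delta,\qquad\text{so}\qquad s_k(Z)\le\kappa\delta/\lambda.$$
Since $\|Z\|_2\le K$, it follows that $\|Z\|\le K\sqrt{k-1}+\kappa\delta/\lambda$.

Finally,
$$ZB^{-1}(I-A)=(I-\hat A)-\hat BB^{-1}(I-A).$$
Its diagonal gives $\|\hat B-B\|\le K\|Z\|$, and its off-diagonal part then gives $\|\hat A-A\|\le K\|Z\|$. Using boundedness once more,
$$\|\hat A-A\|+\|\hat B-B\|\le K\sqrt{k-1}+\kappa\min\{1,\delta/\lambda\}.$$

*Step 4: expectation.* Let $u=\kappa n^{1/k}\sqrt N\epsilon_t$, so that $u\ge T^{-1/3}$. Jensen's inequality given $X$, followed by (16), gives
$$\mathbb E\min\{1,\delta/\lambda\}\le\int_0^1\min\{1,u/y\}\,dy\le u\log(eT).$$
Summing over $t$ with (15) proves (14). ∎

*Proof of (b).* Use the networks (9). Draw $S$ independently of $X$, uniformly among the symmetric orthogonal matrices with $\lfloor m/2\rfloor$ negative eigenvalues. Condition on $X$. Let $O$ be an independent Haar-distributed element of the group of orthogonal matrices that fix the space $\mathcal V$ of (10) pointwise. Replacing $S$ by $OSO^\top$ leaves its distribution unchanged.

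Now also condition on $S$. Each of its two eigenspaces contains $q$ orthonormal vectors orthogonal to $\mathcal V$, and hence to $S\mathcal V$. Let $U$ exchange these two families and fix their orthogonal complement. Then $U$ fixes $\mathcal V+S\mathcal V$ pointwise, and $OU$ has the same distribution as $O$.

The matrices $OSO^\top$ and $(OU)S(OU)^\top$ agree on $\mathcal V$, so they generate the same law of the data. Their distance is $2\sqrt{2q}$, so their networks are at distance $4\varepsilon\sqrt{2q}$. By the triangle inequality, every estimate has average error at least $2\varepsilon\sqrt{2q}$ in each frame. After averaging over $X$, some fixed $S$ attains at least this average. ∎

**Remarks.**

1. *Dependence on $N$.* If the in-degrees are at most $s$, then $n\le N^{sN}$. Taking $k=\lceil\zeta^2N\rceil$ in (14), with $0<\zeta\le1$, gives $n^{1/k}\le N^{s/\zeta^2}$. For fixed $s$ and $\zeta$, the expected per-node error $\mathbb E\,\mathcal E[T]/(T\sqrt N)$ is then at most $K\zeta$ once $T/((1+V)\log^3(eT))$ exceeds a polynomial in $N$.

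2. *No short cycles.* For any $\rho<1$, two contagions suffice among networks with no directed cycle shorter than $g$, provided that $g\ge3$ and $\sum_{j\ge g-2}(j+1)\rho^j<1/4$. To see this, fix the graph and $\Theta$, and take a tangent vector with $H$ and $U$ as in Theorem 2. The matrix $HU^{-1}$ is skew-symmetric, so
$$\tfrac14\|H\|^2\le\|HU^{-1}\|^2=-\sum_{a,b\ge0}\operatorname{tr}(H\tilde A'^aH\tilde A'^b)\le\|H\|^2\sum_{j\ge g-2}(j+1)\rho^j.$$
Here the trace is nonnegative for $a=b=0$ and zero for $1\le a+b\le g-3$. Hence $H=0$, the candidates are countable, and Lemma 2 applies.

3. *Hidden confounders.* Two contagions also suffice among oriented networks whose noise covariance $D$ may be non-diagonal, under two conditions. First, $d_{ij}=0$ whenever $a_{ij}\ne0$. Second, $Q\triangleq(I-A)^{-1}D$ satisfies $\|I-cQ\|_2<1/\sqrt2$ for some $c>0$. Indeed, take two such models with the same support and the same covariance of the observations. Put $H=A-A'$ and $\bar Q=(Q+Q')/2$, so that $D'-D=H\bar Q+\bar Q^\top H^\top$. The first condition gives $\langle H\bar Q,H+H^\top\rangle=0$. By convexity, $\bar Q$ satisfies the second condition for some $c$. Thus $\|H\|^2=\langle H(I-c\bar Q),H+H^\top\rangle<\|H\|^2$ unless $H=0$, and Lemma 2 applies.

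4. *Scope of the lower bounds.* They use Gaussian noise and allow competitors of large degree. If all out-degrees are known to be at most $s$, then any $X$ in which every $2s+1$ rows are independent identifies the network at any strength. The reason is that row $j$ of $\Theta M=(I-A)^\top D^{-1}BX$ combines row $j$ of $X$ with at most $s$ other rows, so its coefficients are unique.

## IV. Numerical Example

No simulations are reported, but the mechanism can be checked by hand. Let $N=3$ and $B=D=I$. Compare the cycle $A=\frac12\Pi$, where $\Pi e_1=e_2$, with its reversal $A'=A^\top$. Both have precision $\frac54I-\frac12(\Pi+\Pi^\top)$, and both respond to the input $\mathbf 1$ with mean $2\cdot\mathbf 1$. The first contagion therefore forces $B'=I$ without separating them. A second input $e_1$ separates them, with means $\frac17(8,4,2)^\top$ and $\frac17(8,2,4)^\top$.

For oriented networks on $12{,}000$ nodes, Theorem 1 gives $C^\star=2$ at $\rho=0.70$ and $C^\star\ge250$ at $\rho=0.71$.

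## V. Conclusion

For Gaussian SEMs with independent noise and no reciprocal edges, the number of contagions needed for identification jumps from two to order $N$ at coupling strength $1/\sqrt2$. Strictly below this value, two contagions also track the true topology along bounded oblivious paths. Above it, even a constant topology forces linear cumulative error unless the number of contagions is of order $N$. For fixed strength below the threshold, $R$ reciprocal neighbors per node raise the number needed for identification to order $R$. A polynomial-time tracker with two contagions and tracking rates with reciprocal edges remain open.
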